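# A Constant-Factor Approximation for Airplane Boarding at a Common Walking Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boarding is a bottleneck of aircraft turn-around, and its duration depends on the order in which passengers enter. Willamowski and Tillmann proved that finding the best order for a single-aisle cabin is strongly NP-hard. For a common walking speed, individual settle-in times and a full cabin with $k$ seats per row, they obtained an approximation ratio of order $\log k$. We give a polynomial-time 15-approximation for a common walking speed and arbitrary settle-in times, row sizes and occupancy. For any fixed bound on the row size, we improve this ratio to $2+\varepsilon$, and to $1+\varepsilon$ if walking takes no time. For individual walking speeds, we obtain a ratio logarithmic in the number of passengers and rows. We also show that individual speeds make the problem strongly NP-hard even with identical settle-in times, if rows may differ in size. This case had been left open.

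## 1 Introduction and Preliminaries

An aircraft cannot leave the gate until its passengers are seated, so faster boarding is of direct value to airlines [1]. Much of the delay arises in the aisle. A passenger who stows luggage holds up those behind, and the resulting queue blocks further rows. A good boarding order lets many passengers settle in at once and uses the remaining aisle space for those who wait.

We study how closely an efficient algorithm can approach the best order. This section reviews earlier work, fixes the model and summarizes the results. Section 2 contains a hardness result and our main theorem, a constant-factor approximation for a common walking speed. Section 3 treats rows of bounded size by dynamic programming, and Section 4 lists open questions.

### 1.1 Related Work

Most boarding strategies, such as outside-in boarding and Steffen's method [2], have been assessed by simulation; see the survey [1]. Bachmat et al. [3] and Erland et al. [4] derive asymptotic boarding times for random queues under various policies. Doveren [5] studies the related problem of choosing the seat assignment.

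The closest work is that of Willamowski and Tillmann [6], whose model we use. They prove strong NP-hardness for row-dependent moving times and, separately, for individual settle-in times [6, Theorems 2.1 and 2.2]. They leave open the case of individual walking speeds with identical settle-in times.

Their approximation results concern *full uniform cabins*, in which every row has exactly $k$ passengers. For a common walking speed, their max-settle-row strategy has ratio at most $1+\frac{k-1}{k}H_k$, where $H_k=\sum_{i=1}^k 1/i$ [6, Theorem 2.6]. To our knowledge, this is the best previous guarantee for that case. They ask for constant-factor approximations and for guarantees when seats are vacant.

We use several standard ideas. Grouping times geometrically, and combining rounding with dynamic programming, are common in approximation algorithms [7]. Our strategy resolves collisions by the parking rule of Konheim and Weiss [8]. Its analysis uses the deferred acceptance procedure of Gale and Shapley [9], and a charging scheme modeled on stopping-time arguments for Carleson measures [10].

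### 1.2 Problem Definition and Notation

Write $[n]=\{1,\dots,n\}$. In the *airplane boarding problem* (ABP), there are $P$ passengers and rows $1,\dots,R$, numbered from the door. Passenger $p$ sits in row $r(p)$, needs the *moving time* $t^m_{p,r}$ to pass a row $r<r(p)$, and needs the *settle-in time* $t^s_p$ at row $r(p)$. All times are nonnegative rationals. The aisle holds one passenger per row, and overtaking is impossible. A common walking speed means $t^m_{p,r}=c$, and individual speeds mean $t^m_{p,r}=c_p$.

A *timetable* for a boarding sequence $\pi$ consists of numbers $E(p,r)\ge0$ for $1\le r\le r(p)+1$. Passenger $p$ occupies row $r$ during $[E(p,r),E(p,r+1))$ and is seated at time $E(p,r(p)+1)$. We require

$$E(p,r+1)-E(p,r)\ \ge\ \begin{cases}t^m_{p,r},& r<r(p),\\ t^s_p,& r=r(p),\end{cases}\tag{1}$$

$$E(q,r)\ \ge\ E(p,r+1)\quad\text{if $p$ precedes $q$ and } r\le\min\{r(p),r(q)\}.\tag{2}$$

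These constraints are acyclic, so the earliest timetable can be computed in polynomial time. Its last seating time is the boarding time $C_{\max}(\pi)$. The task is to attain $C^*=\min_\pi C_{\max}(\pi)$. Deleting passengers or lowering times delays nobody. The boarding time of a concatenation of sequences is at most the sum of their boarding times.

Let $F_\pi(p)$ be the earliest seating time of $p$ under $\pi$ when all moving times are replaced by zero. Put

$$G_c(\pi)=\max_p\{F_\pi(p)+c\,(r(p)-1)\},\qquad Z^*=\min_\pi G_0(\pi)\le C^*.$$

Let $P'$ be the number of passengers with $r(p)\ge2$. The following lemma separates walking from settling in.

**Lemma 1.1.** *If all moving times lie in $[c,\bar c]$, then every sequence $\pi$ satisfies*

$$\max\{G_c(\pi),\,cP'\}\ \le\ C_{\max}(\pi)\ \le\ G_{\bar c}(\pi)+\bar cP'.$$

*Proof.* Since $P'$ passengers pass row 1, we have $C_{\max}(\pi)\ge cP'$. Let $d(p,r)=\min\{r,r(p)\}-1$. In the situation of (2), $d(q,r)=r-1$ and $d(p,r+1)\in\{r-1,r\}$, where the value $r$ requires $r(p)\ge2$.

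Hence, if $E$ is a timetable, then $E-cd$ is a timetable for zero moving times. This gives $G_c(\pi)\le C_{\max}(\pi)$.

Conversely, let $E^0$ be the earliest timetable for zero moving times, and let $\nu(p)\le P'$ count the predecessors of $p$ who do not sit in row 1. Then $E^0(p,r)+\bar c\,(d(p,r)+\nu(p))$ satisfies (1) and (2) for the given times. This proves the upper bound. ∎

### 1.3 Our Contributions

Our main result, Theorem 2.2, replaces the logarithmic ratio of [6, Theorem 2.6] by a constant and removes its assumptions on row sizes and occupancy. This requires a new strategy, because the worst-case ratio of max-settle-row is exactly $H_k$ (Proposition 2.1). It also requires a new lower bound, because those of [6] can be too small by a factor of order $\log k$ (Remark 2.1).

**Table 1.** Previous and new results. Settle-in times are arbitrary unless stated otherwise. Ratios marked † assume a full uniform cabin.

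| Case | Known from [6] | This paper |
|---|---|---|
| $t^m_{p,r}=c$ | ratio $1+\frac{k-1}{k}H_k$ † | ratio 15 (Thm. 2.2); $H_k$ † (Prop. 2.1); $2+\varepsilon$ for fixed maximum row size (Thm. 3.1) |
| $t^m_{p,r}=0$ | as above | ratio 13 (Thm. 2.2); $1+\varepsilon$ for fixed maximum row size (Thm. 3.1) |
| $t^m_{p,r}\in[c,\gamma c]$ | a data-dependent ratio † | ratio $13+2\gamma$ (Thm. 2.2) |
| $t^m_{p,r}=c_p$ | a data-dependent ratio † | ratio $O(\log(P+R))$ (Cor. 2.1) |
| $t^m_{p,r}=c_p$, identical $t^s_p$ | ratio $k$ †; complexity open | strongly NP-hard for unequal rows (Thm. 2.1) |

## 2 Computational Complexity and Approximation

### 2.1 Intractability Results

We first settle the open entry of [6, Table 1]. Like the reduction in [6, Theorem 2.2], ours uses rows without seats as a waiting area.

**Theorem 2.1.** *Deciding whether $C^*\le T$ is strongly NP-complete, even if all settle-in times equal 1, each passenger has a row-independent integer moving time, and only two rows contain seats.*

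*Proof.* Membership in NP follows from Section 1.2. We reduce from 3-Partition, which is strongly NP-complete [11]. Given positive integers $a_1,\dots,a_{3m}$ and $B$ with $B/4<a_i<B/2$ and $\sum_i a_i=mB$, it asks for a partition of the $a_i$ into $m$ sets of sum $B$.

Let $R=B+2$ and $T=m(B+1)$. Row 2 has $3m$ *slow* passengers with moving times $a_1,\dots,a_{3m}$. Row $R$ has $T$ *fast* passengers with moving time 0. All settle-in times are 1. The construction is polynomial when $B$ is encoded in unary.

"⇒": For each set of the partition, form a block of $B+1$ fast passengers followed by the slow passengers of that set. Suppose such a block boards alone. The fast passengers fill rows $2,\dots,R$ at time 0, vacate row 2 at time 1, and are all seated at time $B+1$. Since $a_i\ge1$, no slow passenger waits for row 2, so the last one is also seated at time $B+1$. Concatenating the blocks gives boarding time at most $T$.

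"⇐": Suppose $C_{\max}(\pi)\le T$. Divide the slow passengers into maximal consecutive runs of $\pi$, and let $g$ be the number of runs. Consider a run whose moving times sum to $\sigma$. Let its first member enter row 1 at time $\alpha$, and let its last member be seated at time $\beta$. Then $\beta-\alpha\ge\sigma+1$.

A fast passenger who follows the run cannot leave row 1 before time $\beta$. Hence the periods $[\alpha,\beta)$ of different runs are disjoint. Thus $mB+g\le T$, that is, $g\le m$.

The settle-in times of row $R$ sum to $T$, so someone settles in there at every moment of $[0,T)$. During $[\alpha,\beta)$, this must be a predecessor of the run. Those predecessors who are unseated at time $\alpha$ occupy distinct rows among $2,\dots,R$, so there are at most $B+1$ of them. Therefore $\beta-\alpha\le B+1$ and $\sigma\le B$. As the total is $mB$, there are exactly $m$ runs, each of sum $B$. ∎

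### 2.2 Approximability Results

We regard the aisle and the jet-bridge as a line of integer *cells*. Cells $1,\dots,R$ are the aisle positions, and nonpositive cells lie outside the cabin. Intervals of rows or cells are understood to consist of integers.

A *line-up* places a set of passengers on distinct cells, each passenger $p$ on a cell at most $r(p)$. For line-ups $L,L'$ of disjoint passenger sets, the *merge* $L\oplus L'$ is formed as follows. Keep $L$. Then take the passengers of $L'$ by decreasing cell, and put each on the largest free cell not exceeding its old one. Note that $L\oplus L'$ uses every cell from a passenger's new cell to its old cell, inclusive.

Passengers with settle-in time zero will board first. With zero moving times they delay nobody, so we disregard them and assume that other passengers exist. Choose an integer $J\ge0$ and the time unit so that the largest settle-in time is $2^J$ and the smallest lies in $(1/2,1]$. Passenger $p$ has *class* $j\in\{0,\dots,J\}$ if $2^{j-1}<t^s_p\le2^j$.

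**Definition 2.1 (merge-insert strategy).** *Start with empty line-ups $L_1,L_2,\dots$. For $j=0,\dots,J$, perform the following two steps.*

1. *Replace the list by $L_1\oplus L_2,\ L_3\oplus L_4,\dots$, and number it again from 1.*
2. *Put each passenger $p$ of class $j$, in turn, on cell $r(p)$ of the first line-up in which that cell is free.*

*Board the final line-ups one after another, each by decreasing cell.*

At most $P$ line-ups are nonempty, and $J$ is polynomial in the encoding length. So the strategy runs in polynomial time.

**Theorem 2.2.** *For every ABP instance, the merge-insert sequence $\pi$ satisfies $G_0(\pi)\le13Z^*$. Consequently, for arbitrary settle-in times, row sizes and occupancy, merge-insert has approximation ratio at most*

- *13 if all moving times are zero,*
- *15 if all moving times are equal, and*
- *$13+2\gamma$ if all moving times lie in $[c,\gamma c]$ for some $c>0$.*

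The proof rests on an upper and a lower bound in terms of the same objects. A *window system* specifies, for all $j\in[J]$ and $x\in[R]$, a row $b_j(x)\ge x$ and a set $N_j(x)\subseteq[x,b_j(x)]$ such that

$$\bigl|N_j(x)\cap[e,b_j(x)]\bigr|\ \ge\ \tfrac12\,(b_j(x)-e+1)\qquad\text{for all } e\in[x,b_j(x)].\tag{3}$$

A *descent* from row $x_J$ is a sequence of rows $x_J,\dots,x_0$ with $x_{j-1}\in N_j(x_j)$ for all $j\in[J]$. Its *weight* is $\sum_{j=0}^J2^jn_j(x_j)$, where $n_j(x)$ is the number of class-$j$ passengers in row $x$.

**Lemma 2.1.** *Let $\pi$ be the merge-insert sequence. There are a window system and a row $x_J$ such that every descent from $x_J$ has weight at least $G_0(\pi)-2^J$.*

*Proof.* Assume zero moving times. We first show the following by induction on $j$. If the passengers of a line-up obtained in iteration $j$ stand on their cells, they can all be seated within time $2^j$, entering only cells that the line-up uses.

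This is clear for $j=0$. For $j\ge1$, the line-up consists of a merge $L\oplus L'$ and some inserted passengers. The inserted passengers settle in where they stand, which is outside the cells of $L\oplus L'$.

Meanwhile, the passengers of $L$ are seated within time $2^{j-1}$, using only cells of $L$. No passenger of $L'$ stands on these cells. Next, the passengers of $L'$ walk to their old cells, in the order in which the merge placed them. Each walks only through cells that were taken by $L$ or by earlier passengers of $L'$. The former are seated and the latter have moved beyond its destination, so the way is clear. Now $L'$ is seated within another $2^{j-1}$. This completes the induction.

For $x\in[R]$, let $h_j(x)$ be the largest $i$ such that $L_i$ uses cell $x$ after iteration $j$, or 0 if there is none. Every nonempty line-up uses a cell in $[R]$, because merging keeps used cells in use. Hence, if $x_J$ maximizes $h_J$, then

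$$G_0(\pi)\le2^Jh_J(x_J).\tag{4}$$

Fix $j\in[J]$ and $x\in[R]$. Let $\mu$ be the largest integer such that, for some $b\in[x,R]$, at least half of the rows $y\in[x,b]$ have $h_{j-1}(y)\ge\mu$. Let $b_j(x)$ be the smallest such $b$, and put

$$N_j(x)=\{y\in[x,b_j(x)]:h_{j-1}(y)\ge\mu\}.$$

By minimality, $N_j(x)$ contains less than half of each nonempty proper prefix of $[x,b_j(x)]$. This implies (3).

Suppose the merge $L_{2i-1}\oplus L_{2i}$ of iteration $j$ uses cell $x$. Let $b\le R$ be maximal such that it uses all of $[x,b]$. Since $b+1$ is unused, the passengers on $[x,b]$ had their old cells in $[x,b]$. So $L_{2i-1}$ or $L_{2i}$ used at least half of these cells, and $\mu\ge2i-1$.

Each insertion at cell $x$ raises the largest index using $x$ by at most one. Thus $h_j(x)\le(\mu+1)/2+n_j(x)$, and

$$2^jh_j(x)\ \le\ 2^{j-1}h_{j-1}(y)+2^{j-1}+2^jn_j(x)\qquad\text{for all } y\in N_j(x).$$

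Sum these inequalities along a descent, and use $h_0=n_0$ and (4). ∎

**Lemma 2.2.** *For every window system and every row $x_J$, some descent from $x_J$ has weight at most $12Z^*$.*

Along a descent, rows lie ever further back and settle-in times become shorter. The passengers counted by a descent can therefore settle in simultaneously only if many of them wait in the aisle. For a single descent there may be enough room for this. We average over many descents, spread so that they compete for the room.

*Proof.* Fix a positive integer $M$. A *site* is a pair $(x,z)\in[R]\times[M]$, with *row* $x$ and *floor* $z$. We move $M$ tokens through stages $J,J-1,\dots,0$. Token $\omega$ is on site $s_j(\omega)$ at stage $j$, and *move $j$* leads from stage $j$ to stage $j-1$. Put $\kappa_j=2^{J-j}$, and call a site *full* at stage $j$ if it holds $\kappa_j$ tokens. By Lemma A.1 in Appendix A, we can arrange the following.

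- **(T1)** At stage $J$, each site of row $x_J$ holds one token. At every stage $j$, no site holds more than $\kappa_j$ tokens, and all sites below an occupied site in the same row are full.
- **(T2)** In move $j$, a token on $(x,z)$ goes to a site $(x',z')$ with $x'\in N_j(x)$ and $z'\le z$.
- **(T3)** Suppose that in move $j$ a token from row $x$ lands above floor $z$. Then all sites of $N_j(x)\times\{z\}$ are full at stage $j-1$. Moreover, every token on them that came from a row greater than $x$ came from floor $z$.

The rows visited by a token form a descent from $x_J$. We will bound the average weight of these descents.

*Step 1: Links and closed sets.* Let $\lambda_i(x)$ be the highest floor on which a token from row $x$ lands in move $i$, or 0 if there is none. An *$i$-link* is an arc $(y-1,z)\to(y,z)$ such that $x<y\le b_i(x)$ and $z\le\lambda_i(x)$ for some $x$. If a token goes from $(x,z)$ to $(x',z')$ in move $i$, its *track* is $[x,x']\times\{z'\}$. Consecutive sites of the track are joined by $i$-links.

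A set of sites is *$j$-closed* if it contains all sites below its members, and no $i$-link with $i\le j$ leaves it. Let $U$ be $j$-closed and consider a move $i\le j$. A token that starts in $U$ has its whole track in $U$, and a token whose track meets $U$ lands in $U$. In particular,

$$s_i(\omega)\in U\ \Longrightarrow\ s_{i'}(\omega)\in U\qquad(i'\le i\le j).\tag{5}$$

*Step 2: Charging links to tokens.* Let $U'\subseteq U$ be $j$-closed, and let $1\le i\le j$. Let $Y$ be the set of heads of $i$-links with both ends in $U\setminus U'$. We claim that

$$|Y|\ \le\ R^2+\frac1{\kappa_i}\,\bigl|\{\omega: s_i(\omega)\notin U',\ s_{i-1}(\omega)\in U\}\bigr|.\tag{6}$$

The floors $\lambda_i(1),\dots,\lambda_i(R)$ contain at most $R^2$ sites. Consider any other floor $z$ and a maximal interval $I=[e,e']\times\{z\}$ in $Y$. Each $y\in[e,e']$ satisfies $x<y\le b_i(x)$ for some $x$ with $\lambda_i(x)>z$.

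Start with $y=e$, choose such an $x$, and take the piece $[y,b_i(x)]$. If $b_i(x)<e'$, repeat with $y=b_i(x)+1$. The pieces partition an interval $[e,b]$ with $b\ge e'$, and all chosen rows $x$ are less than $e'$.

By (3), at least half of each piece lies in its set $N_i(x)$. By (T3), the corresponding sites on floor $z$ are full at stage $i-1$. As $\kappa_{i-1}=2\kappa_i$, they hold at least $(b-e+1)\kappa_i$ tokens. Again by (T3), those of these tokens that came from rows greater than $e'$ started in $[e'+1,b]\times\{z\}$. There are at most $(b-e')\kappa_i$ of them. The others number at least $|I|\kappa_i$, and their tracks meet $I$.

By Step 1, a token whose track meets $I$ lands in $U$ and does not start in $U'$. It remains to exclude double counting. Suppose a track contains two sites of $Y$. The sites between them lie in $U$, because the first site does. They lie outside $U'$, because the second site does. So they belong to $Y$, and the track meets only one maximal interval of $Y$. This proves (6).

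*Step 3: Closed sets from an optimal sequence.* Fix a sequence attaining $Z^*$ and its earliest timetable for zero moving times. A *node of level* $j\in\{0,\dots,J\}$ is a time interval $[a2^{j-2},(a+1)2^{j-2})$ with $a\in\mathbb Z_{\ge0}$. The settle-in period of a class-$j$ passenger $p$ is longer than $2^{j-1}$, so it contains a node of level $j$. Choose one and call it $v(p)$.

Let $S_p$ be the set of sites in row $r(p)$ that are occupied at stage $j$, where $j$ is the class of $p$. The *seeds* of a node $v$ are the sites in the sets $S_p$ with $v(p)=v$.

We define sets $U_v$ by decreasing level. For a node $v$ of level $j<J$, let $U_v^+=U_u$, where $u$ is the level-$(j+1)$ node containing $v$. For $j=J$, let $U_v^+=\emptyset$. Let $U_v$ consist of $U_v^+$, the seeds of $v$, and all sites reachable from these seeds along $i$-links with $i\le j$. Put $D_v=U_v\setminus U_v^+$.

Every site below a seed is a seed, and every link is repeated on all lower floors. By induction, $U_v$ and $U_v^+$ are therefore $j$-closed. It follows that

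$$\text{each site of $D_v$ is a seed of $v$ or the head of an $i$-link, $i\le j$, with its tail in $D_v$.}\tag{7}$$

*Step 4: The sets $D_v$ are small.* Fix a time $\tau\ge0$. Write $U_j$ and $D_j$ for the sets of the level-$j$ node containing $\tau$, and put $U_{J+1}=\emptyset$. Then $U_{J+1}\subseteq U_J\subseteq\dots\subseteq U_0$. Define

$$a_j=|\{\omega:s_j(\omega)\in D_j\}|,\qquad a_{j,i}=|\{\omega:s_i(\omega)\notin U_{j+1},\ s_{i-1}(\omega)\in U_j\}|\quad(1\le i\le j).$$

By (T1), all but at most $R$ seeds in $D_j$ are full at stage $j$. Together with (6) and (7), this gives

$$\kappa_j|D_j|\ \le\ a_j+\sum_{i=1}^j2^{i-j}a_{j,i}+\kappa_j(j+1)R^2.$$

By (5), a token counted by $a_j$ stays in $U_j$, so it is not counted by $a_{j'}$ for any $j'<j$. Hence $\sum_ja_j\le M$.

Now fix $n\ge0$. A token counted by $a_{j,j-n}$ lies in $U_j$ from stage $j-n-1$ on. For $n<j'<j$, it therefore lies in $U_{j'+1}$ at stage $j'-n$ and is not counted by $a_{j',j'-n}$. Hence $\sum_{j>n}a_{j,j-n}\le M$. With $K=2^{J+1}(J+1)R^2$, we obtain

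$$\sum_{j=0}^J\kappa_j|D_j|\ \le\ M+M\sum_{n\ge0}2^{-n}+K\ =\ 3M+K.$$

A node with $D_v\ne\emptyset$ has a passenger assigned to it and thus lies in $[0,Z^*)$. The length of a level-$j$ node times $\kappa_j$ is $2^{J-2}$. Integrating over $\tau\in[0,Z^*)$ yields

$$2^{J-2}\sum_v|D_v|\ \le\ (3M+K)\,Z^*.\tag{8}$$

*Step 5: The capacity of the aisle.* We show that

$$\sum_q|S_q|\ \le\ \sum_v|D_v|.\tag{9}$$

Consider a pair $(q,s)$ with $s\in S_q$. Since $s\in U_{v(q)}$, there is a node $v\supseteq v(q)$ with $s\in D_v$. Assign the pair to $v$ and to the maximal interval $[a,b]\times\{z\}$ of $D_v$ that contains $s$. It suffices to show that this interval receives at most $b-a+1$ pairs.

By (7), the site $(a,z)$ is a seed of $v$. So some passenger $p$ has $v(p)=v$ and $r(p)=a$. The pairs assigned to the interval belong to distinct passengers $q$ with $r(q)\in[a,b]$ and $v(q)\subseteq v(p)$.

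Each such $q\ne p$ settles in at a moment when $p$ does, so $q$ precedes $p$ by (2). When $p$ enters row $a$, passenger $q$ has therefore left row $a$ but is not yet seated. At that moment, these passengers occupy distinct rows in $[a+1,b]$. Counting $p$, there are at most $b-a+1$ pairs, which proves (9).

*Conclusion.* A class-$j$ passenger $q$ contributes $2^j$ to the weights of at most $\kappa_j|S_q|$ tokens. By (8) and (9), the $M$ descents have total weight at most

$$2^J\sum_q|S_q|\ \le\ 4(3M+K)Z^*.$$

So the minimum weight of a descent from $x_J$ is at most $(12+4K/M)Z^*$. Neither this minimum nor $K$ depends on $M$, and we let $M\to\infty$. ∎

*Proof (of Theorem 2.2).* The largest settle-in time is $2^J$, so $2^J\le Z^*$. Lemmas 2.1 and 2.2 give $G_0(\pi)\le12Z^*+2^J\le13Z^*$.

Let all moving times lie in $[c,\bar c]$, and put $\rho=\max_pr(p)$. By Lemma 1.1,

$$C_{\max}(\pi)\ \le\ 13Z^*+\bar c\,(\rho-1)+\bar cP'.\tag{10}$$

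By the same lemma, each of $Z^*$, $c(\rho-1)$ and $cP'$ is at most $C^*$. The three ratios follow. ∎

Grouping passengers by speed extends the theorem to individual speeds of any spread, at a logarithmic loss.

**Corollary 2.1.** *ABP with $t^m_{p,r}=c_p$ and arbitrary settle-in times has a polynomial-time approximation algorithm with ratio $17\lceil\log_2(P+R)\rceil+14$.*

*Proof.* Passengers in row 1 pass no row, so set $c_p=0$ for them. Then $\bar c=\max_pc_p\le C^*$. Let $m=\lceil\log_2(P+R)\rceil$. For each $i\in[m]$, form the group of passengers with $2^{-i}\bar c<c_p\le2^{1-i}\bar c$. The remaining passengers form one more group.

Apply merge-insert to each group and concatenate the sequences. Each group has optimum at most $C^*$, so each of the first $m$ groups takes time at most $17C^*$. In the last group, $c_p\le C^*/(P+R)$, and (10) gives the bound $14C^*$. ∎

We next show that a better analysis of the earlier strategy cannot give a constant ratio. A *wave* is a group of passengers with distinct rows who board from back to front. In a full uniform cabin, max-settle-row boards $k$ waves, where wave $i$ contains the passenger with the $i$-th largest settle-in time of each row [6, Definition 2.2].

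**Proposition 2.1.** *For full uniform cabins with $k$ seats per row and equal moving times, the worst-case ratio of max-settle-row is exactly $H_k$.*

*Proof.* Let $c$ be the moving time, and let $t_{i,x}$ be the $i$-th largest settle-in time in row $x$. Nobody reaches row $x$ before time $(x-1)c$, and $k(R-x)$ passengers pass it. Hence, as in [6, Lemma 2.2],

$$\Delta:=C^*-(R-1)c\ \ge\ (k-1)(R-x)c+\sum_{i=1}^kt_{i,x}.$$

It follows that $(R-x)c+t_{i,x}\le\Delta/i$ for $i<k$, and $t_{k,x}\le\Delta/k$.

Put $\theta_1=(R-1)c$ and $\theta_{i+1}=\theta_i+\Delta/i$. Let wave $i$ walk in lockstep, so that its passenger for row $r$ enters row $x\le r$ at time $\theta_i-(r-x)c$. This wave vacates row $x$ at time $\theta_i+t_{i,x}$. The next wave reaches row $x$ at time $\theta_{i+1}-(R-x)c$, which is no earlier. So this is a timetable, and it ends by $(R-1)c+H_k\Delta\le H_kC^*$.

For tightness, let $c=0$ and $R=k^2$. For each $i\in[k]$, give $i$ passengers of row $ik$ the settle-in time $1/i$. All other settle-in times are zero. Board the zero-time passengers first and the rest from back to front. The queues $[ik-i+1,ik]$ are disjoint, so $C^*=1$.

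Under max-settle-row, let $p$ be a passenger of wave $i$ with settle-in time $1/i$. Until $p$ is seated, no member of the next wave can enter row $r(p)$. Moreover, within a wave, the member for row $r-1$ cannot reach that row before the member for row $r$ reaches row $r$. So no member of the next wave starts settling in before $p$ is seated. The boarding time is therefore at least $H_k$. ∎

**Remark 2.1.** For zero moving times, the three lower bounds of [6, Lemma 2.2] are at most the largest total settle-in time of a row. This quantity cannot certify a constant ratio. Take a full uniform cabin with $k=2^{R-1}$. Give $2^{r-1}$ passengers of row $r$ the settle-in time $2^{R-r}$, and give all others time zero. Every row has total $k$. Now let $b_j(x)=\min\{x+1,R\}$ and $N_j(x)=\{b_j(x)\}$. The only descent from row 1 has weight $Rk$, so Lemma 2.2 gives $C^*\ge k(1+\log_2k)/12$.

## 3 A Dynamic Programming Approach

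Real cabins have short rows. For these, a much smaller ratio is possible at the price of a higher running time.

**Theorem 3.1.** *Fix $k\in\mathbb N$ and $\varepsilon>0$. ABP with equal moving times and at most $k$ passengers per row has a polynomial-time $(2+\varepsilon)$-approximation algorithm. If the moving times are zero, its ratio is $1+\varepsilon$.*

*Proof.* Let $c$ be the moving time, and choose a rational $\eta$ with $0<\eta\le\min\{1,\varepsilon/2\}$. We approximate $G^*=\min_\pi G_c(\pi)$, so all timetables below are for zero moving times.

Put $\Lambda=\max_p\{t^s_p+c(r(p)-1)\}$, which we may assume to be positive. Boarding in $k$ waves shows that $\Lambda\le G^*\le k\Lambda$.

Passengers with $t^s_p\le\eta\Lambda/k$ board first, in at most $k$ waves. They are seated by time $\eta\Lambda$. Call the others *large*, and round their settle-in times up to multiples $\tilde t_p$ of $\delta=\eta^2\Lambda/k$. This multiplies each time by at most $1+\eta$. So the rounded instance of large passengers has minimum $G_c$-value at most $(1+\eta)G^*\le2k\Lambda$. The earliest timetable of a minimizing sequence uses only times in

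$$\Theta=\{0,\delta,2\delta,\dots,\lfloor2k^2/\eta^2\rfloor\delta\}.$$

We solve this instance exactly on a digraph with layers $1,\dots,R+1$. The vertices of layer $r\le R$ are the nondecreasing lists $(e_1,\dots,e_n)$ over $\Theta$ with $n\le P$. They represent the times at which passengers enter row $r$. Layer $R+1$ contains only the empty list.

Consider such a list in layer $r$, a list $\ell$ in layer $r+1$, and an injective assignment of the large passengers of row $r$ to positions in $[n]$. Put $f_i=e_i+\tilde t_p$ if $p$ is assigned to position $i$. Let the remaining $f_i$, in order, be the entries of $\ell$, whose length must match. We include an arc for this assignment if $e_i\le f_i$ for all $i$ and $f_i\le e_{i+1}$ for all $i<n$. Its cost is the maximum of $f_i+c(r-1)$ over the assigned positions, or 0 if there are none.

Every earliest timetable over $\Theta$ gives a path through all layers, whose largest arc cost is the $G_c$-value of its sequence. Conversely, given such a path, follow each position of the first list through the layers until it is assigned a passenger. This defines a sequence and a timetable satisfying (1) and (2). The $G_c$-value of this sequence is at most the largest arc cost.

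The digraph has size $R\,(P+1)^{O(k^2/\eta^2)}$. Dynamic programming over the layers finds a path minimizing the largest arc cost. Appending its sequence to the initial waves gives a sequence $\pi$ with

$$G_c(\pi)\ \le\ \eta\Lambda+(1+\eta)G^*\ \le\ (1+\varepsilon)G^*.$$

By Lemma 1.1, $C_{\max}(\pi)\le(1+\varepsilon)C^*+cP'$ and $cP'\le C^*$. Both claims follow. ∎

## 4 Concluding Remarks

For a common walking speed, the minimum boarding time can be approximated within an absolute constant, whatever the row sizes and occupancy. The constant 15 is below $H_k$ only for very long rows. For short rows, Proposition 2.1 improves the ratio of [6] for every $k\ge2$, and Theorem 3.1 improves on $H_k$ for every fixed $k\ge4$. These are worst-case results. We have not tested merge-insert on realistic data, and the dynamic program is not meant for practical use.

Several questions remain. We do not know whether a common walking speed admits a polynomial-time approximation scheme, or whether individual speeds of unbounded spread admit a constant ratio. Since Theorem 2.1 uses rows of unequal size, the complexity of that case for full uniform cabins also remains open.

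## A Appendix: An Auxiliary Token Process

We construct the process used in the proof of Lemma 2.2. It is needed only for the analysis.

**Lemma A.1.** *For every window system, row $x_J$ and positive integer $M$, the tokens can be moved so that (T1)–(T3) hold.*

*Proof.* Stage $J$ is prescribed by (T1). Given stage $j\ge1$, we construct move $j$.

Let $X\subseteq[R]$. Select the interval $[x,b_j(x)]$ for the smallest $x\in X$, then the corresponding interval for the smallest uncovered element of $X$, and so on. The selected intervals are disjoint and cover $X$. By (3),

$$\Bigl|\bigcup_{x\in X}N_j(x)\Bigr|\ \ge\ |X|/2.$$

Hall's marriage theorem, applied with two copies of each target row, now gives a map $\varphi$ with $\varphi(x)\in N_j(x)$ that takes no value more than twice.

A token on $(x,z)$ *reserves* the site $(\varphi(x),z)$. Each site is reserved by at most $2\kappa_j=\kappa_{j-1}$ tokens. The token's preference list consists of the sites of $N_j(x)\times[z-1]$ by nondecreasing floor, followed by its reserved site. Each site ranks the tokens that reserve it first, and the others by nondecreasing current row. Ties are broken in a fixed way.

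Run deferred acceptance [9]. Each unplaced token applies to the next site on its list, and a site holding more than $\kappa_{j-1}$ tokens rejects the lowest-ranked one. No token is rejected by its reserved site. So the procedure ends with all tokens placed, the capacities respected, and (T2) satisfied.

Suppose a token from row $x$ lands above floor $z$. Then every site of $N_j(x)\times\{z\}$ rejected it, and it reserved none of them. After a rejection, a site stays full with tokens ranked above the rejected one. Each token on these sites therefore came from a row at most $x$, or else reserved its site and so came from floor $z$. This is (T3).

Finally, a token from row $x$ lands in a row of $N_j(x)$. By (T3), all sites below its landing site are full. This establishes (T1) for stage $j-1$. ∎
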